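# Index targeting, optimal targeting and long-run specialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A government that promotes $M$ industries at a time, and learns about each by promoting it, faces a discounted bandit problem for which the Gittins index rule is not optimal. This paper asks whether the index rule and the exactly optimal policy nevertheless lead the country to the same industries. The setting is Klimenko's (2004) model with independent beta priors, unlimited entrants and uniformly bounded Lipschitz rewards. The index rule retains the $M$ industries whose indices have the highest all-time minima, or floors. With three industries, the optimal policy can end up elsewhere with probability close to one. With $N$ industries and any fixed discount factor, the floors it retains fall short of the $M$ highest by only $O(N^{9/10})$ in expected total. If industries are sampled independently from a population with atomless floors, the two policies therefore disagree in the long run on a vanishing fraction of industries. In replica economies, at almost every capacity ratio, the shortfall is $O(\sqrt N)$. There, after a bounded number of periods, the optimal policy is with high probability the index rule up to an exponentially small tolerance.

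*JEL classification:* F13; D83; C61; O14

*Keywords:* Industrial targeting; Multi-armed bandits; Multiple plays; Turnpike

## 1. Introduction

Agencies that promote new industries usually have more candidates than they can support. A natural procedure is to score each candidate on its own record and to support those with the best scores. Since support generates information, early choices determine which industries get a chance to prove themselves, and so they can shape a country's exports permanently.

Klimenko (2004) models this procedure as a multi-armed bandit in which $M$ industries are targeted at a time and the score is the Gittins index. He argues that a country may end up specializing against its comparative advantage. For $M>1$ the index rule is only a heuristic, and he justifies its use by appeal to its asymptotic and turnpike optimality. This leaves a question. Is the resulting pattern of specialization a consequence of optimal experimentation, or of the heuristic? Would a government that solved its problem exactly end up with the same industries?

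Comparisons of discounted welfare cannot answer this question. Two policies that agree for the first $O(\log N)$ periods have nearly the same value, whatever they do afterwards. Moreover, as I show, the index rule can lose a fixed share of discounted welfare however large the economy is.

The answer turns out to depend on the size of the economy. Call the lowest index an industry would ever record, if it were promoted forever, its *floor*. The index rule retains the $M$ industries with the highest floors. With three industries and $M=2$, the optimal policy can retain a different pair with probability close to one. The ratio of the two long-run welfare flows can then be arbitrarily large or small (Proposition 2).

My main result is that the floor ranking governs the optimal policy when the economy is large. For independent beta priors and uniformly bounded Lipschitz rewards, the expected total shortfall of the retained floors from the $M$ highest is $O(N^{9/10})$ (Proposition 5). The constant depends only on the discount factor. Industries may all be different, and no patience or nondegeneracy condition is needed. For replica economies at almost every capacity ratio, I obtain a turnpike theorem with a bounded transition time and a shortfall of $O(\sqrt N)$ (Proposition 6).

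On the technical side, the argument rests on two monotonicity properties. In a relaxed version of the problem, the shadow price of a license can only fall over time. In the exact problem, the government's remaining loss relative to a constant-price benchmark is a supermartingale, up to a small error. The second property converts a discounted bound into an undiscounted one.

The long-run behavior of optimal policies with one play per period was studied by Rothschild (1974), Banks and Sundaram (1992) and Brezzi and Lai (2000). With several plays, the index rule is known to be optimal when the indices of different arms are sufficiently separated (Pandelis and Teneketzis, 1999) and when there are infinitely many ex ante identical arms (Bergemann and Välimäki, 2001). Ishikida and Varaiya (1994) and Glazebrook and Wilkinson (2000) study the value of index-based policies, the latter as discounting vanishes. The closest turnpike theorems are those of Weiss (1992, 1995), which concern the undiscounted flow time of a finite batch of jobs on parallel machines.

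Another strand studies bandits with many arms. Weber and Weiss (1990) and Gast and Narasimha (2025) treat the average-reward criterion under stability or mixing assumptions. Brown and Smith (2020) and Zhang and Frazier (2022) use time-varying prices to construct policies whose finite-horizon or discounted value is within $O(\sqrt N)$ of the optimum. I borrow that device, and also the value-loss bookkeeping of growth theory (McKenzie, 1986). To my knowledge, none of this work determines where the discounted optimum ends up once it departs from the index rule.

Section 2 sets out the model. Section 3 shows how the optimal policy can differ from the index rule, and Section 4 states the two properties that limit the difference. Section 5 derives the long-run results, and Section 6 concludes. Proofs are in Appendix A.

## 2. The basic model

Each firm licensed in industry $i$ turns out to have low cost $\gamma_i^{low}$ with unknown probability $p_i$, and high cost $\gamma_i^{high}$ otherwise. The $p_i$ have independent beta priors with arbitrary positive parameters. The supply of entrants is unlimited. If the posterior mean of $p_i$ is $\bar p$, a license yields expected welfare

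$$W_i(\bar p)=K_i\left[\frac{w^*\gamma_i^*}{w\,\big(\bar p\,\gamma_i^{low}+(1-\bar p)\gamma_i^{high}\big)}-1\right].\tag{1}$$

Here $K_i$ is the set-up cost, $w$ and $w^*$ are the home and foreign wages, and $\gamma_i^*$ is the foreign cost parameter. I use only that $W_i$ is strictly increasing and convex. Units are chosen so that every $W_i$ satisfies $|W_i|\le1$ and has Lipschitz constant at most one.

At each date $t=0,1,\dots$ the government licenses one firm in each of at most $M$ industries, where $M$ does not exceed the number of industries. To represent unused capacity, I add $M$ *null* industries with $W_i\equiv0$ and call the others *real*. Let $N$ be the total number. The government then targets a set $A_t$ of exactly $M$ industries. An *optimal policy* maximizes expected welfare discounted by $\beta\in(0,1)$. Write $B=1/(1-\beta)$.

To compare policies, draw the $p_i$ and the outcomes of all potential entrants in advance, and let every policy face the same draws. All probabilities refer to the government's prior. Let $\bar p_i(k)$ be the posterior mean after $k$ entrants, and let $k_i(t)$ be the number licensed before date $t$. The Gittins index (Gittins and Jones, 1974) is

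$$\nu_i(k)=\sup_{\tau\ge1}\frac{E\sum_{s<\tau}\beta^sW_i(\bar p_i(k+s))}{E\sum_{s<\tau}\beta^s},\tag{2}$$

where $\tau$ is a stopping time and expectations are conditional on the first $k$ outcomes. I write $\nu_i$ for the current index. The *index rule* targets $M$ industries with the highest current indices, breaking ties arbitrarily.

The *floor* of industry $i$ is $L_i=\inf_k\nu_i(k)$. It is the limit of Weber's (1992) prevailing charge and does not depend on the policy. The *shortfall* of a policy is

$$\Delta_t=\max_{|A|=M}\sum_{i\in A}L_i-\sum_{i\in A_t}L_i,\qquad \Delta=\limsup_{t\to\infty}\Delta_t .$$

The following elementary result is the benchmark.

**Proposition 1.** *Almost surely, every floor is attained at a finite $k$. Under the index rule, $\Delta_t=0$ for all sufficiently large $t$.*

**Proof.** See Appendix A.

Thus the index rule judges an industry by the worst point of its record, rather than by its true profitability $W_i(p_i)$.

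## 3. The government's optimal targeting policy

It is useful to restate the government's problem as one of minimizing losses. Fix a notional license price $\lambda\in[0,1]$. For an industry with $k$ past entrants, let

$$\Psi_i=\sup_{\tau\ge1}E\sum_{s<\tau}\beta^s\big[W_i(\bar p_i(k+s))-\lambda\big],\qquad \Phi_i=\Psi_i^+ .$$

Then $\Psi_i=W_i-\lambda+\beta E\Phi_i'$, where the prime denotes the state after one more entrant. The quantity $\Phi_i$ is the value of the industry when licenses can be bought freely at price $\lambda$. It is attained by buying until the index first falls to $\lambda$ or below.

Define the *waiting loss* $h_i=(1-\beta)\Psi_i^+$ and the *licensing loss* $c_i=(-\Psi_i)^+$. The denominator in (2) is at least one, so

$$\begin{aligned}&(1-\beta)(\nu_i-\lambda)^+\le h_i\le1,&&h_i=0\ \text{ if }\nu_i\le\lambda,\\ &(\lambda-\nu_i)^+\le c_i\le2,&&c_i=0\ \text{ if }\nu_i\ge\lambda.\end{aligned}\tag{3}$$

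Put $H_t=\sum_{i\notin A_t}h_i$ and $C_t=\sum_{i\in A_t}c_i$. The difference between $\Phi_i$ today and $\beta E\Phi_i$ tomorrow is $h_i$ if $i$ waits, and $c_i+W_i-\lambda$ if it is licensed. Summing over industries and dates gives, for any policy,

$$E\sum_t\beta^t(H_t+C_t)=BM\lambda+\sum_i\Phi_i-(\text{expected discounted welfare}).\tag{4}$$

Let $J(x)\in[0,2BN]$ be the minimum of (4) from state $x$, and let $J_t$ be its value at date $t$. Let $E_t$ and $P_t$ condition on the history up to and including the choice of $A_t$. For every $\lambda$, an optimal policy satisfies

$$J_t=H_t+C_t+\beta E_tJ_{t+1}.\tag{5}$$

The optimal policy may start with an industry that has a lower index but is less likely to fail, because this keeps its capacity occupied. The effects can be large.

**Proposition 2.** *Fix $\beta\in(0,1)$, $\varepsilon>0$ and $\Lambda>1$.*

*(i) There is an economy of the form (1), with three real industries and $M=2$, in which the following event has probability at least $1-\varepsilon$: the index rule targets $\{1,2\}$ at every date, and every optimal policy targets $\{1,3\}$ at every date. On this event, the ratio of the two limiting welfare flows can be made larger than $\Lambda$, or smaller than $1/\Lambda$.*

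*(ii) There are three industries of the form (1) such that, with $n$ copies of each and $M=2n$, the index rule loses at least a fixed positive multiple of $n$ in discounted welfare for all large $n$.*

**Proof.** See Appendix A.

In part (i), the index rule eventually acts optimally given the history it has created. Turnpike optimality in that sense therefore does not identify the optimal pattern of specialization. Part (ii) shows that long-run agreement in large economies cannot be deduced from agreement in value.

## 4. Properties of the optimal targeting policy

Call a state *covered* at price $\lambda$ if either $\lambda=0$ or the expected number of industries whose index will never fall below $\lambda$, starting from that state, is at least $M+\sqrt N$.

**Proposition 3.** *Let $A$ be an optimal choice at a state $x$ that is covered at $\lambda\in[0,1]$. Then:*

*(i) $\sum_{i\in A}(\lambda-\nu_i)^+\le2B^2\sqrt N$.*

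*(ii) If at least $q>0$ members of $A$ have index at most $\lambda+\eta$, where $\eta\ge0$, then*

$$J(x)\le2B^2\sqrt N+B^2N\eta+2B^3N^{3/2}/q .$$

**Proof.** See Appendix A.

The reason is that the shadow price of a license declines over time and never goes below $\lambda$. If many marginal industries are worth licensing today, the price must already be close to $\lambda$, and it then stays close to $\lambda$.

Proposition 3 limits the departures in a single period, but small departures could accumulate over an infinite horizon. The next result rules this out. Let $S$ be the event that fewer than $M$ industries have $L_i\ge\lambda$.

**Proposition 4.** *Consider an optimal policy, $\lambda\in[0,1]$ and a bounded stopping time $t_0$. For $t\ge t_0$, put $X_t=J_t+\sum_{t_0\le s<t}C_s$. Then:*

*(i) $E_tJ_{t+1}\le BH_t+2BN\,P_t(S)$ at every date.*

*(ii) $P(\sup_tX_t>a)\le P(S)+[EJ_{t_0}+2BN\,P(S)]/a$ for every $a>0$.*

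*(iii) $E\min\{2N,\limsup_tX_t\}\le EJ_{t_0}+4BN\,P(S)$.*

**Proof.** See Appendix A.

The idea is clearest when $P(S)=0$. The government can always keep its current industries until their indices fall to $\lambda$, and replace them by others with index at least $\lambda$. Waiting losses then never rise, so $(1-\beta)E_tJ_{t+1}\le H_t$. Substituting in (5) removes the discount factor:

$$J_t\ge C_t+E_tJ_{t+1}.$$

Today's *discounted* loss thus bounds the *undiscounted* sum of all future licensing losses.

## 5. The long-run pattern of specialization

I now state the main result.

**Proposition 5.** *For each $\beta\in(0,1)$ there is a constant $\kappa(\beta)$ such that, in every economy of Section 2 and under every optimal policy,*

$$E\Delta\le\kappa(\beta)\,N^{9/10}.$$

**Proof.** See Appendix A.

The bound is uniform over priors, reward functions and capacities, and it is informative when $M$ is large relative to $N^{9/10}$. It says that the optimal policy selects by floors in the long run, except among industries whose floors nearly tie. If near-ties are rare, the two policies select nearly the same industries.

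**Corollary.** *Let the priors and reward functions of the real industries be drawn independently from a fixed distribution satisfying the assumptions of Section 2, and be known to the government. Suppose that the resulting distribution of floors has no atoms. Run an optimal policy and the index rule on the same draws, and let $d_t$ be the number of real industries targeted by exactly one of them at date $t$. Then $E\limsup_td_t=o(N)$, uniformly in $M$.*

**Proof.** See Appendix A.

Under (1), the floor equals $K_i(\gamma_i^*\ell_i-1)$, where $\ell_i>0$ does not depend on $\gamma_i^*$. The hypothesis therefore holds whenever $\gamma_i^*$ has a continuous distribution given the other characteristics.

The two welfare flows differ in the long run by at most $d_t+o(1)$. In such economies, any long-run loss of order $N$ that the index rule suffers relative to full information is shared by the exact optimum.

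More can be said when there are finitely many types of industry. Take $n$ independent copies of each of $N_0$ real industries, and let $M=\lfloor\alpha n\rfloor$ with $0<\alpha\le N_0$. Put $\Sigma(\mu)=\sum_{i\le N_0}P(L_i\ge\mu)$. Call $\alpha$ *regular, with cutoff $\lambda\ge0$*, if

$$\Sigma(\lambda+)<\alpha\quad\text{and}\quad\text{either }\lambda=0\text{ or }\alpha<\Sigma(\lambda).$$

Almost every $\alpha$ is regular. Indeed, by Proposition 1 the floors take only countably many values. Hence the disjoint intervals $(\Sigma(\mu+),\Sigma(\mu))$, $\mu>0$, fill $(0,\Sigma(0+))$ up to a null set.

**Proposition 6.** *Let $\alpha$ be regular with cutoff $\lambda$. There are $T<\infty$ and $c>0$, independent of $n$, such that for all large $n$ and every optimal policy:*

*(i) With probability at least $1-e^{-cn}$, at all dates $t\ge T$, every targeted industry has index at least $\lambda-e^{-cn}$ and every other industry has index at most $\lambda+e^{-cn}$.*

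*(ii) $E\Delta=O(\sqrt n)$.*

**Proof.** See Appendix A.

The optimal policy therefore has two phases. For a bounded number of periods it may depart from the index ranking, and by Proposition 2(ii) the gain can be of order $n$. Afterwards it follows the ranking, up to an exponentially small tolerance.

## 6. Conclusion

Ranking industries by their indices can cost a government a fixed share of discounted welfare, and in a small economy it can change what the country eventually produces. In a large economy with independent industries and few near-ties, it changes the order of the experiments but hardly changes their final result. The tendency to abandon good industries after a bad start is then a property of optimal experimentation itself.

Several questions remain open. I do not claim that the exponent $9/10$ is sharp, and I have no lower bound that grows with $N$. The results do not say how an optimal policy chooses among industries with equal floors. Finally, the proofs use independence across industries, so common shocks to comparative advantage would require a different argument.

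## Appendix A

**Proof of Proposition 1.** (I) The posterior mean is a martingale with $|\bar p_i(k+1)-\bar p_i(k)|\le1/(k+1)$. Since the denominator in (2) is at least one,

$$W_i(\bar p_i(k))\le\nu_i(k)\le W_i(\bar p_i(k))+B^2/(k+1).\tag{A.1}$$

Hence $\nu_i(k)\to W_i(p_i)$. Given $p_i\in(0,1)$, the sequence $k(\bar p_i(k)-p_i)$ differs by a bounded amount from a nondegenerate mean-zero random walk, so its lower limit is $-\infty$. For a real industry, the slope of $W_i$ is bounded away from zero near $p_i$. Thus (A.1) gives $\nu_i(k)<W_i(p_i)$ for some $k$, and the infimum is attained. For a null industry the index is constant.

(II) Under the index rule, let $m_t$ be the $(M+1)$-th highest index at date $t$. The $N-M$ waiting industries keep their indices, so $m_t$ is nonincreasing. Call its limit $m$.

An industry targeted infinitely often is targeted after every number $k$ of entrants, so its floor is at least $m$. An industry left out infinitely often has floor at most $m$. From some date on, all members of $A_t$ are of the first kind and all nonmembers are of the second. □

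**Proof of Proposition 2.** I ignore the normalization of rewards, which can be restored by rescaling all $K_i$ by a common factor. Identity (4) does not depend on it.

(I) First consider a limiting economy. Let $p_j$ equal one with probability $\rho_j$ and zero otherwise. Let $W_j$ be affine, with $W_j(1)=g_j$ and $W_j(0)=b_j<0$. Put $F(z)=1-\beta+\beta z$. The initial index $\nu_j$ and the initial waiting loss at $\lambda=0$ satisfy

$$h_j=\nu_jF(\rho_j)=\rho_jg_j+(1-\beta)(1-\rho_j)b_j .$$

For any $\rho_j\in[1/4,1)$, $g_j\ge9$ and $\nu_j\in[1,2]$, this equation has a solution $b_j<0$. So I may treat $\rho_j$, $g_j$ and $\nu_j$ as free parameters.

Once two industries have succeeded and the third is untried, keeping the two is the only optimal choice. To see this, note that at price $\lambda=9$ keeping them forever has zero loss, while any other choice has a positive licensing loss.

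Now use $\lambda=0$. Suppose the government starts with $k$ and $l$ and leaves out $j$. If $k$ or $l$ fails, no further loss is necessary. If both succeed, $j$ waits forever. The total loss is

$$h_j(1+\beta B\rho_k\rho_l)=B\nu_jF(\rho_j)F(\rho_k\rho_l).\tag{A.2}$$

Starting with fewer than two real industries loses at least $(2+\beta B\rho_1\rho_2\rho_3)\min_jh_j$. As all $\rho_j$ and $\nu_j$ tend to one, this tends to $B+1$, while (A.2) tends to $B$.

Choose $\rho_1=\rho_2=\rho<\rho_3$ close to one. Then

$$F(\rho_3)F(\rho^2)-F(\rho)F(\rho\rho_3)=\beta(1-\beta)(\rho_3-\rho)(1-\rho)>0 .$$

Choose $\nu_1>\nu_2>\nu_3=1$ with $\nu_1$ sufficiently close to one. By (A.2), the unique optimal first choice is $\{1,3\}$. The index rule chooses $\{1,2\}$.

(II) For small $s>0$, give industry $j$ the beta prior with shape parameters $s\rho_j$ and $s(1-\rho_j)$. Give it the reward

$$\frac1s\left[\frac{1+sb_j}{1-s(g_j-b_j)\bar p}-1\right],$$

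which has the form (1). As $s\to0$, this reward converges uniformly to the affine one, and the law of any fixed number of outcomes converges to that in (I). Because rewards are bounded and discounted, the indices and the values of all first choices converge. So for small $s$ the first choices are as in (I).

The same convergence holds as $s,\xi\to0$, uniformly over states in which two industries have posterior mean at least $1-\xi$ and the third is untried. This is because the next $k$ outcomes of such an industry are all successes with probability at least $1-k\xi$. Hence, for small $s$ and $\xi$, both policies keep the two tried industries in all these states.

After an initial success, $1-\bar p_j(1)\le s$. By Doob's inequality, with probability at least $\rho^2\rho_3-3s/\xi$ all three industries succeed at once and their posterior means stay at least $1-\xi$ forever. On this event the limiting flows are close to $g_1+g_2$ and $g_1+g_3$. Take $g_1=9$, one of $g_2,g_3$ equal to $9$, and the other large. This proves (i).

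(III) For (ii), take $\rho_1=\rho_2=1/4$ and $\rho_3=1/2$. Choose $\nu_1>\nu_2>\nu_3=1$ with $\nu_2F(1/4)<F(1/2)$. Fix $s$ so small that the indices remain in this order, $h_2<h_3$ at $\lambda=0$, and an initial failure makes an index negative.

The index rule initially leaves out all copies of industry 3, so it loses at least $nh_3$. Leaving out the copies of industry 2 instead loses $nh_2$ at date 0. After that choice, the expected number of positive indices is at most $7n/4$, so with probability tending to one it is below $M=2n$. In that case the index rule incurs no further loss, by (3) and the monotonicity of $m_t$. The minimal loss is therefore at most $nh_2+o(n)$. □

**Proof of Proposition 3.** (I) *A relaxed problem.* Start at $x$. Let each industry follow its own randomized *plan*, which decides at each date whether to take a license on the basis of that industry's history alone. Let $R$ be total expected discounted welfare, and let $u_t$ be the expected number of licenses at date $t$. Choose the plans to maximize

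$$R-\sum_t\beta^t\,\frac{\big((u_t-M)^+\big)^2}{2\sqrt N}.$$

A maximum exists. Plans, described by the probabilities they give to finite histories, form a compact convex set in the product topology, and the objective is continuous.

Put $\pi_t=(u_t-M)^+/\sqrt N$, which is a bounded sequence. By the first-order condition, each industry's plan maximizes its expected discounted welfare net of the license prices $\pi_t$. Call this maximum $\phi_i\ge0$. Conditional on its randomization, almost every plan is a deterministic maximizer.

(II) *Prices are nonincreasing.* Suppose $\pi_s>\pi_{s-1}$. Then $u_s>u_{s-1}$. So some deterministic maximizing plan, at some history of positive probability, waits at date $s-1$ and takes a license at date $s$.

Condition on that history. Let $\tau\in[1,\infty]$ be the length of the run of consecutive licenses starting at $s$. Let $r$ be the expected welfare of the run, discounted to its start. If the run is started at date $v$, its net value is

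$$f(v)=\beta^vr-E\sum_{j<\tau}\beta^{v+j}\pi_{v+j}.$$

With the convention that terms with $\tau=\infty$ vanish,

$$f(v)-f(v+1)=\beta^v\big[(1-\beta)r-\pi_v+E\beta^\tau\pi_{v+\tau}\big].$$

The run is preceded by a pause and, if finite, followed by one. Pauses bring no information. So the run can be moved one period earlier or later without changing the rest of the plan. Optimality gives

$$\pi_s\le(1-\beta)r+E\beta^\tau\pi_{s+\tau},\qquad \pi_{s-1}\ge(1-\beta)r+E\beta^\tau\pi_{s-1+\tau}.\tag{A.3}$$

Let $d=\sup_{t\ge1}(\pi_t-\pi_{t-1})^+$. Subtracting the two inequalities gives $\pi_s-\pi_{s-1}\le\beta d$. Hence $d\le\beta d$, and so $d=0$.

If $\pi_0>0$, some maximizing plan has a run starting at date 0, and the first inequality in (A.3) applies to it. Since $(1-\beta)r\le1-E\beta^\tau$ and $\pi_\tau\le\pi_0$, it gives $\pi_0\le1$.

(III) *Prices are at least $\lambda$.* Suppose $\pi_\infty=\lim\pi_t<\lambda$, so that $\lambda>0$. At the constant price $\pi_\infty$, an industry with index at least $\lambda$ loses at least $(1-\beta)(\lambda-\pi_\infty)$ by pausing for a period. From date $t$ on, replacing that constant price by the actual prices changes the value of any plan by at most $B(\pi_t-\pi_\infty)$.

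Thus at all sufficiently late dates, every industry with index at least $\lambda$ takes a license. Since $x$ is covered, $u_t\ge M+\sqrt N$ at those dates. Then $\pi_t\ge1\ge\lambda$, a contradiction. With $\delta=\pi_0-\lambda$, we conclude that

$$\lambda\le\pi_t\le\lambda+\delta\le1\quad\text{for all }t.$$

(IV) *The relaxation is tight.* Let $V$ be optimal welfare at $x$ in the true problem, and put $\bar V=M\sum_t\beta^t\pi_t+\sum_i\phi_i$. Since $\pi_t>0$ implies $u_t>M$, we have $\bar V\le R$.

Run the plans independently. Whenever more than $M$ real industries request a license, cancel the excess ones permanently. Fill any free slots with null industries. This is a feasible policy.

Let $U_t$ be the number of requests at date $t$ had nobody been canceled. At most $(U_t-M)^+$ industries are canceled at $t$, and each cancellation costs at most $\beta^tB$. Also

$$E(U_t-M)^+\le\pi_t\sqrt N+\sqrt{\operatorname{Var}U_t}\le2\sqrt N .$$

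Therefore

$$\bar V-V\le2B^2\sqrt N.\tag{A.4}$$

(V) Follow an optimal policy that starts with $A$. Let $y_{it}$ indicate that $i$ is licensed at date $t$, and put $z_i=E\sum_t\beta^ty_{it}(W_i-\pi_t)$. By independence, this policy is a randomized plan from the viewpoint of each industry, so $z_i\le\phi_i$. Since exactly $M$ licenses are issued at each date, $\sum_i(\phi_i-z_i)=\bar V-V$.

No plan has positive value at a constant price equal to the initial index $\nu_i$. For $i\in A$ it follows that

$$z_i\le E\sum_t\beta^ty_{it}(\nu_i-\pi_t)\le\nu_i-\pi_0+(B-1)(\nu_i-\lambda)^+ .$$

Together with $\phi_i\ge0$ and (A.4), this gives

$$\sum_{i\in A}\big[\delta+(\lambda-\nu_i)^+-B(\nu_i-\lambda)^+\big]^+\le2B^2\sqrt N .$$

Part (i) follows. Under the hypothesis of (ii), the same inequality gives $\delta\le B\eta+2B^2\sqrt N/q$. Finally, $\Phi_i\le\phi_i+B\delta$ and $\pi_t\ge\lambda$, so (4) gives $J(x)\le\bar V-V+BN\delta$. This proves (ii). □

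**Proof of Proposition 4.** (I) Consider the following alternative policy from date $t+1$ on. At each date:

1. Keep the previous date's industries whose indices exceed $\lambda$.
2. Fill as many of the remaining slots as possible with industries whose indices are at least $\lambda$.
3. Fill any slots still empty with unselected members of $A_t$. There are enough of these, since $|A_t|=M$.

Under this policy, a waiting industry with index above $\lambda$ has been waiting since date $t$. Hence the waiting loss at every date is at most $H_t$.

Licensing losses arise only in step 3, which is needed only on $S$ and involves only members of $A_t$. Write $c_i(k)$ for the licensing loss after $k$ entrants, and put

$$e_t=1_S\sum_{i\in A_t}(1-\beta)\sum_{s\ge0}\beta^sc_i(k_i(t)+1+s)\le2N\,1_S .$$

The $(s+1)$-th further license of an industry cannot be issued before date $t+1+s$. So the discounted licensing losses of the alternative policy are at most $Be_t$. It follows that

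$$(1-\beta)E_tJ_{t+1}\le H_t+E_te_t,$$

which proves (i). Combining this with (5) gives

$$E_tX_{t+1}\le X_t+E_te_t\qquad(t\ge t_0).\tag{A.5}$$

(II) Let $\sigma$ be the first date $t\ge t_0$ with $X_t>a$. Since $C_t\le J_t$, we have $\sum_{t_0\le t<\sigma}C_t\le a$.

Between $t_0$ and $\sigma$, industry $i$ is licensed at the entrant counts $k$ in some interval $[k',k'')$. On $S$, consider the coefficient of $c_i(k)$ in $\sum_{t_0\le t<\sigma}e_t$. It is zero for $k\le k'$, at most one for $k'<k<k''$, and at most $\beta^{k-k''}$ for $k\ge k''$. Hence

$$\sum_{t_0\le t<\sigma}e_t\le1_S\,(a+2BN).$$

By (A.5), the process

$$Y_t=X_{t\wedge\sigma}+E_t\sum_{t\le s<\sigma}e_s,\qquad t\ge t_0,$$

is a nonnegative supermartingale. It converges almost surely, and

$$E\lim_tY_t\le EJ_{t_0}+(a+2BN)P(S).$$

The limit exceeds $a$ when $\sigma<\infty$, and it is at least $\limsup_tX_t$ otherwise. This gives (ii) and, with $a=2N$, (iii). □

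The remaining proofs use four estimates.

**Lemma.** *Let $\lambda\in[0,1]$.*

*(a) Suppose $\lambda=0$ or $\sum_iP(L_i\ge\lambda)\ge M+\sqrt N+d$, where $d>0$. Under any policy, $P(S)$ and the probability of ever visiting an uncovered state are each at most $e^{-2d^2/N}$.*

*(b) At any state, $h_i$ is at most the conditional probability that the index of $i$, starting from its current value, always exceeds $\lambda$.*

*(c) For $0<\eta\le1$,*

$$\sum_{k\ge0}P\Big(\nu_i(k)>\lambda+\eta,\ \inf_{l\ge k}\nu_i(l)\le\lambda\Big)\le1+2B^2/\eta+8/\eta^2 .$$

*(d) Suppose that, under an optimal policy, all states before a stopping time $t_0\le T$ are covered. Then*

$$E\Delta\le2B^2T\sqrt N+B\,EJ_{t_0}+4B^2N\,P(S).$$

**Proof.** (a) The case $\lambda=0$ is immediate, because null industries have floor zero. Otherwise let $Z=\#\{i:L_i\ge\lambda\}$, a sum of independent indicators. Hoeffding's inequality bounds $P(S)$. An uncovered state at date $t$ implies $E_tZ<M+\sqrt N\le EZ-d$. Apply Doob's inequality to the submartingale $\exp\{\theta(EZ-E_tZ)\}$. Its mean is at most $e^{\theta^2N/8}$, and $\theta=4d/N$ gives the bound.

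(b) The argument resembles the survival argument of Banks and Sundaram (1992). Let $\omega_s$ be the expected welfare of a license after $s$ further entrants. Let $\tau$ be the first $s$ at which the index is at most $\lambda$. By convexity of $W_i$, the process $\omega_s$ is a bounded submartingale. Also $\omega_\tau\le\lambda$ when $\tau<\infty$, by (A.1). So for every $s$,

$$E[(\omega_s-\lambda)1_{s<\tau}]\le E[(\omega_\tau-\lambda)1_{s<\tau}]\le P(\tau=\infty).$$

Multiply by $(1-\beta)\beta^s$ and sum over $s$.

(c) For $k\ge2B^2/\eta$, by (A.1) the event implies $\sup_{l\ge k}(\bar p_i(k)-\bar p_i(l))>\eta/2$. The squares of the increment bounds after $k$ sum to at most $1/k$. The maximal form of Azuma's inequality therefore bounds the probability by $e^{-k\eta^2/8}$. Sum over $k$.

(d) Since $L_i\le\nu_i$, (3) gives

$$\Delta_t\le\sum_{i\notin A_t}(L_i-\lambda)^++\sum_{i\in A_t}(\lambda-L_i)^+\le BJ_t+\sum_{i\in A_t}(\lambda-L_i)^+ .$$

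For large $t$, every member of $A_t$ is licensed infinitely often, and hence at some date when its index equals its floor. The last sum is then at most

$$\sum_{s<t_0}\sum_{i\in A_s}(\lambda-\nu_i(k_i(s)))^++\sum_{s\ge t_0}C_s .$$

By Proposition 3(i), the first term is at most $2B^2T\sqrt N$. Also $\Delta\le2N$. Thus

$$\Delta\le2B^2T\sqrt N+B\min\{2N,\limsup_tX_t\},$$

and Proposition 4(iii) completes the proof. □

**Proof of Proposition 5.** All implied constants depend only on $\beta$. Put

$$\eta=N^{-1/10},\qquad T=\lceil N^{3/10}\rceil,\qquad q=d=N^{3/5}.$$

(I) Let $\lambda$ be the largest $\mu\in(0,1]$ with $\sum_iP(L_i\ge\mu)\ge M+\sqrt N+d$. If there is no such $\mu$, let $\lambda=0$. By Lemma (a), both $S$ and a visit to an uncovered state have probability at most $\exp(-2N^{1/5})$.

Let $Z'=\#\{i:L_i>\lambda\}$. The choice of $\lambda$ gives $EZ'\le M+\sqrt N+d$. Since $\operatorname{Var}Z'\le N/4$,

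$$E(Z'-M)^+=O(N^{3/5}).$$

Let $\zeta$ be the first date at which the state is uncovered or at least $q$ targeted industries have index at most $\lambda+\eta$. If $\zeta$ is finite and the state at $\zeta$ is covered, Proposition 3(ii) gives

$$J_\zeta=O(N^{9/10}).\tag{A.6}$$

(II) Fix $t<T$ and work on the event $\{t<\zeta\}$. Let $D_t$ be the set of industries that have been licensed with index at most $\lambda+\eta$ at some date up to $t$. Then $|D_t|\le qT$.

By Lemma (b), $H_t$ is at most the conditional expectation of the number of waiting industries whose current and future indices all exceed $\lambda$. Such an industry either lies in $D_t$ or has $L_i>\lambda$, because floors are attained. Their number is therefore at most

$$|D_t|+Z'-M+\#\{i\in A_t:L_i\le\lambda\}\le2qT+(Z'-M)^++G_t,$$

where $G_t=\#\{i\in A_t\setminus D_t:L_i\le\lambda\}$.

An industry counted in $G_t$ satisfies the event in Lemma (c) with $k=k_i(t)$. Each pair $(i,k)$ is licensed at no more than one date, so $\sum_tEG_t=O(N\eta^{-2})$. Averaging over $t<T$, we find a deterministic date $t^*<T$ with

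$$E[H_{t^*}1_{t^*<\zeta}]=O\Big(qT+N^{3/5}+\frac{N}{\eta^2T}\Big)=O(N^{9/10}).\tag{A.7}$$

(III) Let $t_0=\min\{\zeta,t^*+1\}\le T$. On $\{\zeta\le t^*\}$, use (A.6) if the state at $\zeta$ is covered, and $J\le2BN$ if it is not. On $\{t^*<\zeta\}$, use (A.7) and Proposition 4(i). Together these give $EJ_{t_0}=O(N^{9/10})$.

All states before $t_0$ are covered, and $T\sqrt N=O(N^{4/5})$. Lemma (d) now gives the result. □

**Proof of the Corollary.** Let $L_{(M)}$ be the $M$-th highest floor. For large $t$, the set $I_t$ targeted by the index rule has zero shortfall. The shortfall of the optimal policy is then

$$\Delta_t=\sum_{i\in A_t\triangle I_t}|L_i-L_{(M)}| .$$

Hence, for every $\varepsilon>0$,

$$\limsup_td_t\le\Delta/\varepsilon+\#\{\text{real }i:|L_i-L_{(M)}|<\varepsilon\}.$$

Apply Proposition 5 conditionally on the characteristics of the industries. The first term has expectation $o(N)$.

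The floors of the real industries are independent and identically distributed. By the Glivenko–Cantelli theorem, the second term has expectation at most $N\psi(\varepsilon)+o(N)$, where $\psi(\varepsilon)$ is the largest mass their distribution gives to an interval of length $2\varepsilon$. Since there are no atoms, $\psi(\varepsilon)\to0$ as $\varepsilon\to0$. □

**Proof of Proposition 6.** Constants may depend on $\beta$, $\alpha$ and the $N_0$ industries. Note that $N\le(N_0+\alpha)n$. By regularity and Lemma (a), both $S$ and a visit to an uncovered state have probability exponentially small in $n$.

(I) Floors are attained and $\Sigma(\lambda+)<\alpha$. So there are $\varepsilon>0$ and an integer $\bar k\ge1$ with

$$\sum_{i\le N_0}P\big(\nu_i(k)>\lambda\text{ for all }k\le\bar k\big)<\alpha-4\varepsilon .$$

Call an industry *durable* if its index exceeds $\lambda$ for all $k\le\bar k$. Except with exponentially small probability, at most $(\alpha-3\varepsilon)n$ industries are durable.

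Fix an integer $T>\bar k(N_0+\alpha)/\varepsilon$, and put $q=\varepsilon n/T$. Let $\zeta$ be the first date at which the state is uncovered or at least $q$ targeted industries have index at most $\lambda$.

Suppose that at most $(\alpha-3\varepsilon)n$ industries are durable and that $\zeta\ge T$. Then fewer than $\varepsilon n$ industries are licensed with index at most $\lambda$ before date $T$. So for large $n$, at each date $t<T$, at least $\varepsilon n$ licenses go to industries that are not durable and whose indices have so far always exceeded $\lambda$.

Any such license has $k_i(t)<\bar k$, so there can be at most $\bar kN$ of them in total. This gives $\varepsilon nT\le\bar kN$, contradicting the choice of $T$. Therefore, except with exponentially small probability, $\zeta<T$ and the state at $\zeta$ is covered. Call this event $\mathcal E$.

(II) On $\mathcal E$, Proposition 3(ii) with $\eta=0$ gives $H_\zeta\le J_\zeta=O(\sqrt n)$. Only finitely many index values can occur before date $T$. Those above $\lambda$ therefore exceed it by some fixed $g>0$. By (3), only $O(\sqrt n)$ waiting industries have index above $\lambda$.

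At most $M-q$ targeted industries have index above $\lambda$, and $q$ is proportional to $n$. So for large $n$, *fewer than $M$ industries in all have index above $\lambda$ at date $\zeta$*.

From such a state the index rule never incurs a waiting loss, because the $(M+1)$-th highest index is at most $\lambda$ and cannot rise. Outside $S$ it never incurs a licensing loss either. Hence $J_\zeta\le2BN\,P_\zeta(S)$ on $\mathcal E$. With $t_0=\min\{\zeta,T\}$,

$$EJ_{t_0}\le2BN\,[P(S)+P(\mathcal E^c)].$$

(III) Choose $c>0$ such that $EJ_{t_0}+(1+2BN)P(S)\le e^{-3cn}$ for large $n$. Apply Proposition 4(ii) with $a=(1-\beta)e^{-cn}$. For large $n$, with probability at least $1-e^{-cn}$,

$$H_t+C_t\le J_t\le(1-\beta)e^{-cn}\quad\text{for all }t\ge T.$$

By (3), this proves (i). Lemma (d) proves (ii). □
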